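# Gradient Descent Trains a Deep ReLU Network Only If a Single Neuron Beats Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach and Shalev-Shwartz conjectured that gradient methods cannot train a deep network on a problem that shallow networks cannot even weakly approximate. The known theorem excludes ReLU networks and is exponential in the input dimension. We remove both restrictions. Suppose exact gradient descent, started from Gaussian weights with small initial outputs, lowers the loss of a ReLU network of polynomial size and depth by an inverse polynomial amount in polynomial time. We show that a single random neuron then has inverse polynomial correlation with the labels. If the output layer starts at zero, this holds for every data distribution. The proof bounds the deep network's tangent kernel near initialization, as seen by the labels, in terms of the kernel of one hidden layer.

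## 1 Introduction

Some functions have small deep networks but no small shallow ones (Eldan and Shamir, 2016; Telgarsky, 2016). Malach and Shalev-Shwartz (2019) conjectured that the extreme cases are useless for learning: when shallow networks can do no better than chance, gradient methods fail on deep ones too. They proved this for Cantor distributions on the line. Malach et al. (2021a) formalized the conjecture for exact gradient descent on the population hinge loss, and proved it for differentiable activations and uniform inputs on $[0,1]^d$. They left ReLU networks as an open problem. They also pointed out that their "shallow" networks, which have three layers, need width exponential in $d$. Hsu et al. (2021) reduced three layers to two, but both restrictions remained.

We solve the ReLU problem for Gaussian initialization, with polynomial dependence on dimension and depth, and with one neuron as the shallow network. Our argument can be read in terms of the observation of Domingos (2020) that trained weights are a superposition of the examples' gradients, so that training is governed by a *path kernel*. We show that labels nearly orthogonal to a shallow kernel are nearly orthogonal to the kernel of every short path from the initialization. The true path then has no way to become long.

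## 2 Shallow Alignment

Examples $(x,y)$ come from a distribution $\mathcal D$, with $x$ in the unit ball of $\mathbb R^d$ and $y=\pm1$. For scales $\alpha,\beta>0$, put $\tilde x=(\alpha x,\beta)$, $\hat x=\tilde x/|\tilde x|$ and $R=\sqrt{\alpha^2+\beta^2}$. With $\sigma(t)=\max(t,0)$, a network with $L$ hidden layers of width $n$ computes

$$z_1=U_1\tilde x,\qquad h_l=\sigma(z_l),\qquad z_{l+1}=W_{l+1}h_l+U_{l+1}\tilde x,\qquad f_w(x)=z_{L+1}\in\mathbb R .$$

The initial weights $w_0$ are independent. Those in $U_1,W_2,\dots,W_L$ are $N(0,2/n)$, as in He et al. (2015), those in $W_{L+1}$ are $N(0,\gamma^2)$, and the rest are zero. Gradient descent on $\mathcal L(w)=\mathbb E\,\ell(yf_w(x))$ makes $T$ updates

$$w_{t+1}=w_t-P\nabla\mathcal L(w_t),$$

where $P$ is a diagonal matrix of learning rates in $[0,\eta]$. Gradients are computed by backpropagation with $\sigma'(0)=0$. The last column of $U_l$ supplies the biases of layer $l$. Giving its other columns learning rate zero for $l\ge2$ yields the ordinary multilayer perceptron.

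**Definition 1.** The *alignment* of a kernel $K$ is $A(K)=\mathbb E[yy'K(x,x')]$, taken over two independent examples (cf. Cristianini et al., 2001).

Let $g(w)=\mathbb E[y\nabla f_w(x)]$. The tangent kernel at $w$ (Jacot et al., 2018) has alignment $|g(w)|^2$. In discrete time, the path kernel is $K^{\rm path}(x,x')=\sum_{t<T}\nabla f_{w_t}(x)^\top P\,\nabla f_{w_t}(x')$. For the hinge loss $\ell(t)=\max(1-t,0)$, as long as the outputs lie in $(-1,1)$,

$$w_T-w_0=\sum_{t<T}Pg(w_t),\qquad\text{so}\qquad |w_T-w_0|^2\le \eta T\,A(K^{\rm path}).$$

The weights can therefore move only if the path kernel is aligned with the labels. We compare it with the following kernel, which involves neither depth nor training.

**Definition 2.** Let $u$ be uniform on the unit sphere and $b$ uniform on $[-2,2]$. The *shallow alignment* of $\mathcal D$ is the number $\delta\ge0$ given by

$$\delta^2=\mathbb E_{u,b}\big(\mathbb E[y\,\sigma(u\cdot x-b)]\big)^2 .$$

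Some neuron has correlation at least $\delta$ in absolute value. For $b\le1$ we have $\sigma(u\cdot x-b)=\int_b^1\mathbf 1[u\cdot x>t]\,dt$, so some halfspace, possibly constant, has error at most $1/2-\delta/6$. Thus $\delta$ is tiny whenever the hypothesis of the conjecture holds.

**Theorem 1.** *There are absolute constants $C$ and $M_0$ with the following property. Let $M\ge M_0$, and suppose $d,n,\eta T\le M$, $\alpha,\beta\in[1/M,M]$ and $n\ge L^2\ln^3M$. Assume one of the following.*

*(a) $\gamma=0$ and $\mathcal D$ is arbitrary. Either $\ell$ is the hinge loss, or $|\ell'(0)|\le1$, $0\le\ell''\le1$ and the output layer's learning rates are at most $1/(14R^2)$.*

*(b) $\gamma\le1/(R\ln M)$ and $\ell$ is the hinge loss. Given the other coordinates of $x$, the pair $(x_1,x_2)$ has a density bounded by $M$.*

*If $\delta\le M^{-C}$, then with probability at least $1-1/M$ over $w_0$, for all $t\le T$,*

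$$|w_t-w_0|\le 1/M\qquad\text{and}\qquad|\mathcal L(w_t)-\mathcal L(w_0)|\le1/M .$$

Case (a) includes the logistic and square losses. Case (b) includes the uniform distribution on $[0,1]^d$, rescaled by $1/\sqrt d$, with arbitrary labels. It allows initial outputs of size about $1/\ln M$.

**Proof.** We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le M^{O(1)}Y$ with an absolute exponent. Let $r=M^{-C_2}$, where $C_2$ is a large constant chosen last. The hidden exponents do not depend on $C_2$, although $M_0$ does.

Call an event *rare* if its probability is $O(M^{-L\ln M})$. The network values and derivatives used below are always at most $(M(2+|w|))^{O(L)}$, which has second moment $M^{O(L)}$ under our Gaussian weights. By Cauchy–Schwarz, rare events contribute less than any fixed power of $1/M$ to their expectations. We drop these contributions. In particular, we may assume that $|w_0|\lesssim1$, and that a standard Gaussian vector $Z$ in weight space has $|Z|\le M^3$.

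*Step 1: Neurons control all moments.* Let $\mu_k=\mathbb E[y\,|\tilde x|\,\hat x^{\otimes k}]$. We claim that, in Frobenius norm,

$$|\mu_k|^2\lesssim(k+1)^3\,\delta\qquad\text{for all }k\ge0. \tag{1}$$

Fix a smooth cutoff equal to 1 on $[-1,1]$ and supported in $(-2,2)$, and let $\psi(b)$ be its product with $\exp(i\omega b)$. Then

$$\exp(i\omega u\cdot x)=\int_{-2}^2\psi''(b)\,\sigma(u\cdot x-b)\,db,\qquad|\psi''|=O(1+\omega^2).$$

Hence $\mathbb E_u|\mathbb E[y\exp(i\omega u\cdot x)]|^2=O((1+\omega^2)^2\delta^2)$. Averaging over $\omega u\sim N(0,2t\alpha^2I)$ gives the alignment $A_t$ of the Gaussian kernel $\exp(-t|\tilde x-\tilde x'|^2)$. Therefore $\sqrt{A_t}\lesssim\min(1,(1+t)\delta)$. Expanding the same kernel in powers of $\tilde x\cdot\tilde x'$:

$$A_t=\sum_k\frac{(2t)^k}{k!}|\nu_k(t)|^2,\qquad \nu_k(t)=\mathbb E\big[y\exp(-t|\tilde x|^2)\,\tilde x^{\otimes k}\big].$$

So $|\nu_k(t)|^2\le k!\,(2t)^{-k}A_t$. For $k\ge2$ and $a=(k-1)/2$, the Gamma integral gives

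$$\mu_k=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}\nu_k(t)\,dt .$$

This vanishes if $\delta=0$. Otherwise, the range $t\le\delta/R^2$ contributes at most $R\delta^a/\Gamma(a+1)\le2R\sqrt\delta$. The rest contributes at most

$$\frac{\sqrt{k!/2^k}}{\Gamma(a)}\int_{\delta/R^2}^\infty t^{-3/2}\sqrt{A_t}\,dt\lesssim k^{3/2}\sqrt\delta ,$$

since the duplication formula gives $k!/2^k=\Gamma(a+1)\Gamma(a+3/2)/\sqrt\pi\le k^3\Gamma(a)^2$. Finally, $\mu_k$ is a partial trace of $\mu_{k+2}$, so $|\mu_k|\le\sqrt{d+1}\,|\mu_{k+2}|$. This covers $k=0,1$.

*Step 2: The network is stable near its initialization.* A *pattern* $S$ assigns a gate in $\{0,1\}$ to each hidden unit. Let $D_l$ be the diagonal matrix of gates in layer $l$. Replacing $\sigma$ by these gates gives the polynomials

$$z^S_l(w,x)=\sum_{k\le l}\Pi_{l,k}U_k\tilde x,\qquad \Pi_{l,k}=W_lD_{l-1}\cdots W_{k+1}D_k,\qquad\Pi_{l,l}=I .$$

The true pattern at $(w,x)$ has gate $\mathbf 1[z_j>0]$ at unit $j$. For that pattern, backpropagation returns the gradient of $f^S=z^S_{L+1}$.

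Fix $x$ with $|x|\le2$, and let $S_0$ be the true pattern at $(w_0,x)$. With these gates and weights, let $B_l=D_lW_l\cdots D_1U_1$ and $B_0=I$, so that $h_l=B_l\tilde x$, where $h_0=\tilde x$. Let $V$ be the span of $\tilde x$ and the first two coordinate vectors. We claim that there are $\Lambda\lesssim1$ and $\rho\ge M^{-O(1)}$ such that the following hold outside a rare event.

1. For all $v\in V$ and $l\le L$, $\;|v|/4\le|B_lv|\le4|v|$.
2. If $S$ is the true pattern anywhere in the neighborhood $\{|w-w_0|\le\rho,\ |x'-x|\le\rho\}$, then $z^S$ and its derivatives up to order three are bounded by $\Lambda$ on the whole neighborhood.

When they hold we call $x$ *regular*. Since $z$ is continuous and piecewise polynomial, it is then $\Lambda$-Lipschitz on the neighborhood.

To prove property 1, fix $v$ and condition on the layers below $l$. Negating a row of layer $l$ switches its gate and preserves its squared product with $B_{l-1}v$. So $|B_lv|^2/|B_{l-1}v|^2$ is distributed as

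$$X_l=\frac2n\sum_{j=1}^nG_j^2\epsilon_j,$$

with independent standard Gaussians $G_j$ and fair bits $\epsilon_j$. This needs $h_{l-1}\ne0$, which the estimate for $v=\tilde x$ supplies.

By Bernstein's inequality, except with probability $O(L)\exp(-\Omega(n/L))$, every $|X_l-1|$ is at most $1/(2\sqrt L)$ and every partial sum of the $X_l-1$ is at most $1/2$ in absolute value. Using $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, we get $|B_lv|/|v|\in[1/2,2]$. Applying this to a $1/10$-net of the unit sphere of $V$ proves property 1.

Given the lower layers, the preactivations in layer $l$ are independent Gaussians of variance $2|h_{l-1}|^2/n$. Conditioning layer by layer, for distinct hidden units $j_1,\dots,j_p$,

$$\Pr\big[\text{property 1 holds and }|z_{j_i}(w_0,x)|\le t_i\text{ for all }i\big]\le\prod_{i}M^2t_i. \tag{2}$$

Let $m=\lceil L\ln M\rceil$. There are at most $M^2$ units, so by (2) it is rare for $m$ of them to have $|z_j|\le M^{-5}$.

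Now fix a set of at most $m$ gates and flip them in $S_0$. Propagate a coordinate vector from any hidden layer through the later hidden layers. Its squared length is multiplied by factors dominated by $X_l$, with $\epsilon_j$ replaced by 1 at the flipped gates. This raises the sum of the means by at most $m/n\le1$. Since $\prod X_l\le\exp\sum(X_l-1)$, the squared length stays below $\exp(2)$, with the same failure bound as before.

There are $\exp(O(L\ln^2M))$ choices of gates and starting vectors, while $n/L\ge L\ln^3M$. So outside a rare event, all the $\Pi_{l,k}$ of all these patterns have operator norm at most some $\Lambda_0\lesssim1$ at $w_0$. Expanding the products shows that their norms are at most $\Lambda_0(1+\rho\Lambda_0)^L\le2\Lambda_0$ within distance $\rho\le1/(2L\Lambda_0)$ of $w_0$. Differentiating in a weight splits one such product into two, so the derivatives up to order three are bounded by some $\Lambda\lesssim1$.

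Finally, move along a segment from $(w_0,x)$. Until some preactivation has changed by $M^{-5}$, fewer than $m$ gates can differ from $S_0$, so $z$ is $\Lambda$-Lipschitz. If also $\rho\le M^{-5}/(2\Lambda)$, such a change never occurs in the neighborhood. This proves property 2.

*Step 3: The smoothed tangent kernel has small alignment.* Let $\bar g(w)=\mathbb E_Z\,g(w+rZ)$. We claim that

$$\mathbb E_{w_0,Z}|\bar g(w_0+rZ)|^2\lesssim r^{-6}\delta. \tag{3}$$

Let $w'=w_0+rZ+rZ'$ and $w''=w_0+rZ+rZ''$, with $Z,Z',Z''$ independent. The left side of (3) is the alignment of

$$K_r(x,x')=\mathbb E[\nabla f_{w'}(x)\cdot\nabla f_{w''}(x')].$$

Stack the $U_l$ into one matrix $U$, and let $W$ denote the other weights. The network sees $x$ only through $U\tilde x$, and is positively homogeneous in it. Hence, for functions $\Psi_1,\Psi_2$ that do not depend on $x$,

$$\nabla_Wf=|\tilde x|\,\Psi_1(U\hat x,W),\qquad\nabla_Uf=|\tilde x|\,\Psi_2(U\hat x,W)\,\hat x^\top .$$

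Each row of $U$ starts as an isotropic Gaussian, of variance $v_i\in\{0,2/n\}$. So the coordinate pairs of $U'\hat x$ and $U''\hat x'$ are independent Gaussian pairs with correlations $\theta_i\,\hat x\cdot\hat x'$, where

$$\theta_i=\frac{v_i+r^2}{v_i+2r^2}\le\theta:=1-\frac{r^2}4 .$$

They are independent of $(W',W'')$, and their marginal laws do not depend on $x$ or $x'$.

Expand $\Psi_1$ and $\Psi_2$ in orthonormal Hermite polynomials of their first argument. Different multi-indices are uncorrelated, and multi-index $\kappa$ has correlation $\prod_i(\theta_i\,\hat x\cdot\hat x')^{\kappa_i}$. The $\Psi_2$ term carries one extra factor $\hat x\cdot\hat x'$. By Cauchy–Schwarz and Parseval,

$$K_r(x,x')=|\tilde x||\tilde x'|\sum_kb_k(\hat x\cdot\hat x')^k,\qquad\sum_k|b_k|\,\theta^{1-k}\le\frac{\mathbb E|\nabla f_{w'}(x)|^2}{|\tilde x|^2}\lesssim1,$$

where the last bound is from Step 2. Thus $A(K_r)=\sum_kb_k|\mu_k|^2$. By (1) this is $O^*(\delta\sup_k(k+1)^3\theta^{k-1})=O^*(r^{-6}\delta)$.

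*Step 4: The unsmoothed gradient is nearly affine.* We claim that there is an affine map $F$, depending on $w_0$, such that

$$\mathbb E_{w_0}\sup_{|e|\le r}|g(w_0+e)-F(e)|\lesssim r^{6/5}. \tag{4}$$

The exponent must exceed 1 for the argument to work. Merely counting the inputs at which a gate flips would give exponent 1.

Write $z_j(x)$ for $z_j(w_0,x)$, let $s=\Lambda r$, and define

$$\Delta(x,e)=\nabla f_{w_0+e}(x)-\nabla f_{w_0}(x)-\nabla^2f^{S_0}(w_0,x)\,e ,$$

where $S_0$ is the true pattern at $(w_0,x)$. It suffices to approximate $\mathbb E[y\Delta(x,e)]$ by a linear function of $e$. For $x$ within $\rho$ of a regular point, $\Delta\lesssim1$. If also $|z_j(x)|>s$ for every hidden unit, no gate flips and $\Delta\lesssim r^2$.

In case (a), the output weights at $w_0+e$ have norm at most $r$. For regular $x$, the gradient in the hidden weights is therefore $O^*(r)$. The gradient in the output weights is $(h_L,\tilde x)$, which is Lipschitz in $e$. So $\Delta\lesssim r$ even when gates flip. By (2), $\mathbb E\sup_e|\Delta|\lesssim r^2+rs\lesssim r^2$, which proves (4).

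In case (b), fix $x_3,\dots,x_d$. Let $q(x_1,x_2)$ be $\mathbb E[y\mid x]$ times the conditional density, so $|q|\le M$. We approximate $\int q\Delta$, and then average over the fixed coordinates.

Let $N=\lceil r^{-1/5}\rceil$, and cut $[-1,1]^2$ into $N^2$ squares of side $\lambda=2/N$. For $C_2$ large, $r\le s\le\lambda\le\rho$. It suffices to obtain expected error $O^*(\lambda^2r^{6/5})$, uniformly in $e$, on each square $Q$. We may assume that its center $x_Q$ is regular. Call unit $j$ *near* if $|z_j(x_Q)|\le2\Lambda\lambda$. All other units keep their gates for $x\in Q$ and $|e|\le r$.

If no unit is near, $\Delta\lesssim r^2$ on $Q$. If two or more are near, the same bound holds except at points where one unit has $|z_j(x)|\le s$ and another has $|z_i(x)|\le4\Lambda\lambda$. By (2), a given point is of this kind with probability $O^*(s\lambda)=O^*(r^{6/5})$. In both situations we use zero as the approximation.

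Suppose exactly one unit $j$ is near. Let $J$ be the change in $\nabla f^S(w_0,x_Q)$ when its gate goes from 0 to 1, so $J\lesssim1$. Property 2 gives, on $Q$,

$$\Delta(x,e)=J\,\chi(x,e)+O^*\big(r^2+\lambda\mathbf 1[|z_j(x)|\le s]\big),$$

$$\chi(x,e)=\mathbf 1[z_j(w_0+e,x)>0]-\mathbf 1[z_j(x)>0].$$

The error term again has expectation $O^*(r^{6/5})$. The gates below $j$ are constant, so $z_j$ is a single polynomial here. With $\varphi=\nabla_wz_j(w_0,x_Q)$,

$$z_j(w_0+e,x)=z_j(x)+\varphi\cdot e+O^*(r\lambda),\qquad|\varphi\cdot e|\le s .$$

Cut $[-s,s]$ into $2N$ intervals $I_i$ of length $s/N$, and put

$$p_i=\int_Qq\,\mathbf 1[z_j(x)\in I_i],\qquad a_i=\int_Q\mathbf 1[z_j(x)\in I_i].$$

Since $r\lambda\lesssim s/N$, the function $\chi$ equals the sign of $\varphi\cdot e$ times the indicator that $z_j(x)$ lies between $0$ and $-\varphi\cdot e$, except when $z_j(x)$ is in one of $O^*(1)$ intervals. Therefore

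$$\int_Qq\chi=\frac{N\,\varphi\cdot e}{s}\,p_1+O^*\Big(a_1+\sum_i|p_i-p_1|+\sum_i|a_i-a_1|\Big). \tag{5}$$

The first term is linear in $e$, and the error bound does not involve $e$.

To estimate this error, fix $j$, in layer $l$ say. Condition on any lower layers whose initial gates are constant on $Q$ and satisfy property 1 at $x_Q$. This includes every outcome in which (5) is used for $j$. Then $z_j(x)=\zeta\cdot B_{l-1}\tilde x$ on $Q$, for an independent row $\zeta\sim N(0,2I/n)$. Its density is $O^*(1)$, so $\mathbb E a_1\lesssim\lambda^2s/N\lesssim\lambda^2r^{6/5}$.

Each difference in (5) has the form $Y=\int_Qq'\,\Phi(z_j(x))$, where $|q'|\le M$ and $\Phi=\mathbf 1_{I_i}-\mathbf 1_{I_1}$. For $x,x'\in Q$, both $\tilde x$ and $\tilde x'$ lie in the space $V$ of $x_Q$. They share their last coordinate, so the distance from $\tilde x'$ to the line spanned by $\tilde x$ is at least $\alpha\beta|x-x'|/|\tilde x|$. By property 1, the conditional standard deviation of $z_j(x')$ given $z_j(x)$ is at least $M^{-O(1)}|x-x'|$. Its conditional density thus has derivative $O^*(|x-x'|^{-2})$.

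Since $\Phi$ is supported in $[-s,s]$ and has integral zero,

$$\mathbb E[\Phi(z_j(x))\Phi(z_j(x'))]\lesssim s\,\min\Big(1,\frac{s^2}{|x-x'|^2}\Big).$$

Integrating over $Q\times Q$ gives $\mathbb EY^2\lesssim\lambda^2s^3\ln(1/s)\lesssim\lambda^2s^3$. Moreover, $Y\neq0$ requires $|z_j(x_Q)|\le s+4\alpha\lambda|\zeta|$, which has probability $O^*(\lambda)$. By Cauchy–Schwarz, $\mathbb E|Y|\lesssim(\lambda s)^{3/2}$.

The two sums in (5) therefore have expectation $O^*(N(\lambda s)^{3/2})=O^*(\lambda^2r^{6/5})$. Summing over the $nL$ choices of $j$ proves (4).

*Step 5: Removing the smoothing.* An affine function equals its own average under a symmetric perturbation. Apply (4) with radius $M^4r$, and condition on the symmetric event $|Z|\le M^3$, whose complement is rare:

$$\mathbb E_{w_0}\sup_{|e|\le r}\big|g(w_0+e)-\mathbb E_Z\,g(w_0+e+\sqrt2\,rZ)\big|\lesssim r^{6/5}.$$

The average over $Z$ equals $\mathbb E_Z\,\bar g(w_0+e+rZ)$. Shifting the Gaussian, it also equals

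$$\mathbb E_Z\Big[\bar g(w_0+rZ)\exp\Big(\frac{e\cdot Z}r-\frac{|e|^2}{2r^2}\Big)\Big].$$

The exponential has second moment at most $\exp(1)$ for every $|e|\le r$. By Cauchy–Schwarz and (3),

$$\mathbb E_{w_0}\sup_{|e|\le r}|g(w_0+e)|\lesssim r^{6/5}+r^{-3}\sqrt\delta. \tag{6}$$

This controls the path kernel alignment of all paths in the ball simultaneously. Set $C=9C_2$, so that $\delta\le r^9$ and the right side is $O^*(r^{6/5})$.

*Step 6: The path stays in the ball.* For $|e|\le r$ we decompose

$$\nabla\mathcal L(w_0+e)=H(e)\,e+\xi(e),\qquad\mathbb E_{w_0}\sup_e|\xi(e)|\lesssim r^{6/5}.$$

For the hinge loss, take $H=0$. Given the hidden layers, $f_{w_0}(x)$ is Gaussian with standard deviation $\gamma|h_L|$, which is at most $4/\ln M$ under property 1. So the probability that $|f_{w_0}(x)|>1/2$ is smaller than any fixed power of $1/M$. At all other regular $x$, $|f_{w_0+e}(x)|<1$ and $\ell'=-1$. Thus $\xi=-g$ up to a negligible term, and (6) applies.

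For a smooth loss in case (a), write $y\ell'(yf)=y\ell'(0)+cf$ with $c\in[0,1]$. Let $\phi$ equal $(h_L,\tilde x)$ on the output coordinates and zero elsewhere. Then $f=\phi\cdot e$, and $\nabla f=\phi+O^*(r)$ at regular $x$. The decomposition holds with $H=\mathbb E[c\,\phi\phi^\top]$ and $\xi=\ell'(0)g+O^*(r^2)$.

At regular $x$ we have $|\phi|^2\le26R^2$. So $\|H(e)\|\le27R^2$ throughout the ball, except with negligible probability. The eigenvalues of $P^{1/2}HP^{1/2}$ then lie in $[0,2]$.

For either loss, Step 2 also gives $\mathbb E_{w_0}\sup_e|\mathcal L(w_0+e)-\mathcal L(w_0)|\lesssim r$. By Markov's inequality there is an absolute $C_1$ such that, with probability at least $1-1/M$, the eigenvalue bound holds and

$$|\xi(e)|\le M^{C_1}r^{6/5},\qquad|\mathcal L(w_0+e)-\mathcal L(w_0)|\le M^{C_1}r\qquad\text{for all }|e|\le r .$$

Choose $C_2\ge5C_1+10$, and large enough for the earlier steps. While the path is in the ball, $w_t-w_0=P^{1/2}v_t$, where $v_0=0$ and

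$$v_{t+1}=(I-P^{1/2}H_tP^{1/2})\,v_t-P^{1/2}\xi_t .$$

The matrix in parentheses has norm at most 1. Hence $|w_{t+1}-w_0|\le\eta T\,M^{C_1}r^{6/5}\le r/M$. By induction the path never leaves the ball, and both conclusions follow. ∎

**Remark 1.** The theorem reduces deep learning to shallow *learning*, not only to shallow approximation. Draw $n$ neurons as in Definition 2, with correlations $c_1,\dots,c_n$, and start their output weights at zero. One hinge-loss step of size $1/(9n)$ keeps all outputs in $[-1,1]$. It lowers the loss by $\sum_jc_j^2/(9n)$, whose mean is $\delta^2/9$. So whenever the deep network makes inverse polynomial progress, one step on a shallow network does too.

**Remark 2.** In case (b) with $\gamma\ge1/M$, the conclusion extends to classification error. The initial output is symmetric and, under property 1, has conditional density $O^*(1)$. Training changes it by $O^*(r)$ at regular inputs. The expected error therefore remains $1/2-O(1/M)$.

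**Remark 3.** For the hinge loss, the theorem also holds for stochastic gradient descent with fresh batches of size $B$, provided $\eta^2T/B\le M^{-C}$, with failure probability $2/M$. Sampling adds a martingale to $w_t-w_0$. Stopped on leaving the ball, it has second moment $O^*(\eta^2T/B)$, so Doob's inequality keeps it below $r/2$. This includes single examples with small steps.

**Remark 4.** If learning succeeds under every distribution, weak approximation becomes exact representation. Let $y$ be a function on a finite subset $\mathcal X$ of the ball. Suppose that in case (a), under every distribution on $\mathcal X$, the loss drops by more than $1/M$ with probability more than $1/M$. Then every distribution admits a halfspace with correlation $M^{-C}/3$. By the minimax theorem and sampling, as in Goldmann et al. (1992), $y$ is a majority of $O(M^{2C}\ln(2|\mathcal X|))$ halfspaces.

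Several earlier results tie learning to an alignment at initialization. Malach et al. (2021b) obtain an edge for a tangent kernel of the trained architecture. Abbe et al. (2025) prove failure when that architecture's gradient alignment is small, for noisy descent on the correlation loss. In both, the kernel is as deep as the network. Abbe et al. (2022) use the alignment of individual neurons, but need gradient noise, Boolean product inputs and a padded target. Bietti and Bach (2021) show that deep and shallow ReLU kernels have essentially the same function space, at infinite width and for fixed depth and dimension.

Among our tools, Hermite expansions of network kernels are due to Daniely et al. (2016). Step 2 adapts the stability analysis of Allen-Zhu et al. (2019), using a symmetry exploited by Hanin and Nica (2020). The cancellation in Step 4 is a form of the classical smoothing property of the Radon transform. Trapping the iterates in a ball of small gradients is also the final step of Malach et al. (2021a).

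The theorem does not cover every gradient-based algorithm, as the original wording of the conjecture would require. Some restriction is unavoidable, since a network could be initialized at the target, and specially built networks can emulate arbitrary learners (Abbe and Sandon, 2020). Ours are Gaussian weights, zero initial biases after the first layer, small initial outputs, and width slightly above the square of the depth. With a random output layer we also need two continuous input coordinates. We have not tried to optimize $C$.

## 3 Discussion

Theorem 1 turns correlation bounds for one neuron into training lower bounds at any polynomial depth. Telgarsky's square wave with $2^k$ pieces has $\delta=O(2^{-k})$, because neurons are Lipschitz. The theorem thus shows that ReLU networks, for which this function was designed, make no progress on it in time polynomial in $k$, even when they are deep enough to represent it.

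The theorem also reaches separations that exist only in high dimension. Let $x$ be uniform on a centered cube, and let $y$ be the inner product modulo 2 of the sign bits of its two halves. By Lindsey's lemma, $y$ has correlation at most $2^{-d/4}$ with every product set. Rounding the two halves of $u\cdot x$ to a grid of spacing $\varepsilon$ gives $\delta=O(\varepsilon+\varepsilon^{-2}2^{-d/4})$, and so $\delta=O(2^{-d/12})$. Gradient descent therefore stalls for every polynomial budget once $n\ge L^2\ln^4d$. A small three-layer network approximates this target, so the theorem of Malach et al. (2021a) says nothing about it.

None of this denies that depth can improve final accuracy, as optimization-based separations show (Safran and Lee, 2022; Ren et al., 2026). It concerns how training begins. A path kernel can become very different from any shallow kernel once the weights have moved. Under the conditions studied here, the signal that first moves them must already be visible to a single neuron.
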